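# FIVE ANSWERS PER SOURCE: SHARP THRESHOLDS FOR REPLICATION-FREE CAUSAL AUDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a reference-free causal audit, each source answers its own conditional-independence (CI) questions under an unknown Yes/No convention. We ask how many answers each source must give before structure alone aligns all sources. We solve this problem for the three standard CI families when the elementary queries on $n$ variables are divided evenly at random, with no query answered twice. For DAGs, five answers per source suffice and four do not. For DAGs with arbitrary latent variables, the threshold is $(1+o(1))\sqrt{2n}$. For regular Gaussians it is $(1+o(1))n^2$. General discrete distributions need exponentially many answers. When reports also contain independent errors, causal structure attains, to first order, the threshold of an auditor who is given every correct answer. The proofs rest on a structure theorem for small differences between causal models and on an exact Gaussian interpolation theorem. The latter also shows that there are $2^{(1/2+o(1))n^3}$ Gaussian CI structures.

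## 1 INTRODUCTION

A federated causal analysis may divide its CI questions among many data holders. For example, consider a consortium that deals its questions at random to its clinics. Each clinic's software reports either "independent" or "dependent" as Yes, and the coordinator does not know which. No two clinics share a question, so their answers cannot be compared directly. However, reversing some clinics may produce a table that no causal model can generate. *How many answers must each clinic give before this rules out every misalignment, whatever the true model is?*

Anonymous (2027) introduced this audit and characterized identification through the differences between feasible CI profiles. That paper excludes one four-variable difference and its complement for DAGs, and builds a reporting pattern from copies of it. Its experiments on random partitions of the 24 four-variable queries suggest that a causal advantage is typical. What happens for typical reporting patterns in higher dimension is left open. Answering this requires controlling all pairs of causal models at once.

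We call the number of answers per source the *load*. Our main result, Thm. 3, locates the load at which replication becomes unnecessary.

| Assumption on the truth | Threshold load |
|---|---|
| DAG on the queried variables | exactly $5$ |
| DAG with arbitrary latent variables | $\sqrt{2n}+O(\log^2 n)$ |
| Regular Gaussian | $(1+o(1))n^2$ |
| Arbitrary discrete distribution | at least $1.15^n$ |

Our contributions are:

- **Causal rigidity and Gaussian flexibility.** We show that small differences between causal models are strongly constrained, while nearly $n^2/2$ random CI statements can form the exact CI structure of a Gaussian.
- **Sharp load thresholds.** We prove the table above, with matching upper and lower bounds in its first three rows.
- **Gold-standard performance under noise.** From one noisy, unreplicated table, causal structure recovers all relative polarities at asymptotically the same load as an auditor who knows the truth.

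## 2 RELATED WORK

Source reliability is classically estimated from overlapping judgments (Dawid & Skene, 1979). Khetan et al. (2018) show that a hypothesis class of bounded VC dimension can replace overlap. Their guarantee concerns a fixed target and requires a large constant times the logarithm of the number of workers in labels per worker. Our guarantees are uniform over the truth and have sharp constants. Family size does not explain them: both causal families have $2^{\Theta(n^2)}$ profiles, yet their thresholds differ.

Faller & Janzing (2026) and Harviainen et al. (2026) study CI redundancy as a means of correcting test errors. They observe that two DAGs can differ in a single statement, so the causal code has minimum distance one. We bound the *number* of small differences, and our causal lower bounds extend their almost complete DAGs. The proof of Lem. 3 runs the classical derivation of global from pairwise Markov properties backwards (see Sadeghi & Lauritzen, 2014).

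Boege & Kahle (2020, Remark 3.11) record the bounds $2^{\binom n2}$ and $2^{O(n^3)}$ for the number of Gaussian CI structures. The upper bound comes from zero-pattern counting (Rónyai et al., 2001; Nelson, 2018), which we also use. Lněnička & Matúš (2007) and Boege (2022) realize CI structures by perturbing simple covariance matrices. Our tensor lemma adapts the method of Odlyzko (1988) and Baldi & Vershynin (2019) for showing that a random span contains no further vector of the same form.

## 3 PROBLEM SETUP

Let $V=[n]$. We write $(ij|S)$ for $X_i\perp\!\!\!\perp X_j\mid X_S$ and denote unions of vertex sets by juxtaposition. The vertices $i,j$ are the *endpoints* of the query, and $Sij$ is its *support*. The set $Q$ of all elementary queries has size $N=\binom n2 2^{n-2}$. A truth profile $Y$ is identified with its set of true statements. We compare four families of profiles:

- $\mathcal F_{\rm DAG}$: d-separation profiles of DAGs on $V$;
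- $\mathcal F_{\rm Amb}$: restrictions to $Q$ of d-separation in DAGs on arbitrary finite supersets of $V$;
- $\mathcal F_{\rm G}$: profiles of positive-definite Gaussians;
- $\mathcal F_{\rm Disc}$: profiles of finitely valued random vectors.

The difference set is $\Delta(\mathcal F)=\{Y\oplus Y':Y,Y'\in\mathcal F\}$, and $\Delta_d(\mathcal F)$ consists of its members of size $d$.

Let $1\le k\le 2^{n/4}$. A *random assignment of load $k$* is a uniformly random partition of $Q$ into $c=\lfloor N/k\rfloor$ blocks $B_1,\dots,B_c$, of which the first $N-ck$ have size $k+1$ and the rest have size $k$. Source $s$ has an unknown polarity $t_s\in\{0,1\}$ and reports
$$Z_q=Y_q\oplus t_s,\qquad q\in B_s .$$

The replication cost $\mathsf A_{\mathcal F}$ is the least number of extra source–query answers after which the reports determine all relative polarities for every $Y\in\mathcal F$. Two worlds $(Y,t)$ and $(Y',t')$ give equal reports exactly when $Y\oplus Y'=\bigcup_{s:t_s\ne t'_s}B_s$. Hence, as in Anonymous (2027, Prop. 1),
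$$\mathsf A_{\mathcal F}=0\iff\text{no nonempty proper union of blocks lies in }\Delta(\mathcal F).\tag{1}$$

Logarithms have base two. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 4 STRUCTURAL THRESHOLDS FOR REPLICATION-FREE IDENTIFICATION

By Eq. (1), identification depends on whether a random set of queries can be a difference of two profiles. We first bound the small causal differences, then construct Gaussian ones, and finally derive the thresholds.

### 4.1 Rigidity of Small Causal Differences

Call a set of queries *thin* if it is contained in a member of $\Delta(\mathcal F_{\rm Amb})$ of size at most $n^5$. Put $g(d)=(\lfloor d/2\rfloor+1)(\lceil d/2\rceil+1)$.

**Theorem 1 (Causal rigidity).** *Uniformly for $1\le d\le n^5$:*

*(a) $|\Delta_d(\mathcal F_{\rm DAG})|\le g(d)^n\,n^{O(d)}$.*

*(b) The number of thin sets of size $d$ is at most $2^{\,nd-\frac d2\min(d,\,2\sqrt n)+O(d\log^2n)}$.*

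*Proof sketch.* Without latent variables, each disagreement is linked through other disagreements to one supported on a prefix of a topological order. Prefixes are nested, so they are cheap to encode. With latent variables, each support is within $O(\log n)$ vertices of an ancestral set with $O(\log n)$ generators. Describing $r=O(\sqrt n)$ such sets saves about $r^2$ bits. App. B gives the proof.

### 4.2 Exact Gaussian Interpolation

A correlation matrix has $\binom n2$ parameters. Almost all of them can be spent on prescribed CI statements without creating any other independence.

**Theorem 2 (Gaussian interpolation).** *Fix $\gamma\in(0,1)$ and partition $V$ into groups of size $(1+o(1))\sqrt n$. Take a list of endpoint pairs, repetitions allowed, with no pair inside a group and at most $(1-\gamma)|A||B|$ pairs between any two groups $A,B$. Give each pair an independent uniform conditioning set. W.h.p. the resulting statements are distinct and their set belongs to $\mathcal F_{\rm G}$.*

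*Proof sketch.* All the statements hold at a block-diagonal covariance matrix. Their gradients there are linearly independent rank-one tensors, so they cut out a manifold. Every other statement fails on this manifold at order zero, one or two. App. C gives the proof, including the following consequence.

**Corollary 1 (Gaussian enumeration).** $|\mathcal F_{\rm G}|=2^{(1/2+o(1))n^3}$.

### 4.3 Sharp Load Thresholds

**Theorem 3 (Load thresholds).** *There is a constant $C_0$ such that, for every fixed $\varepsilon\in(0,1)$, a random assignment of load $k=k(n)$ satisfies the following w.h.p.*

*(a) $\mathsf A_{\rm DAG}=0$ if $k\ge5$, and $\mathsf A_{\rm DAG}>0$ if $k\le4$.*

*(b) $\mathsf A_{\rm Amb}=0$ if $k\ge\sqrt{2n}+C_0\log^2n$, and $\mathsf A_{\rm Amb}>0$ if $k\le\sqrt{2n}$.*

*(c) $\mathsf A_{\rm G}=0$ if $k\ge n^2+C_0n\log n$, and $\mathsf A_{\rm G}>0$ if $k\le(1-\varepsilon)n^2$.*

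*(d) $\mathsf A_{\rm Disc}>0$ if $k\le1.15^n$.*

*Proof sketch.* At polynomial load there are $2^{n+o(n)}$ sources. A random block is a DAG difference with probability roughly $(9/16)^n$ at load four, but at most roughly $(12/32)^n$ at load five. With latent variables the probability is roughly $2^{-k^2/2}$, which crosses $2^{-n}$ at $k=\sqrt{2n}$. Two Gaussians can each absorb nearly $n^2/2$ queries. App. D proves these bounds and handles all unions of blocks.

*Remark 1 (The causal advantage is typical).* Between the thresholds in (b) and (c), $\Pr(\mathsf A_{\rm Amb}=0<\mathsf A_{\rm G})\to1$. This proves a high-dimensional, balanced-block version of the advantage measured by Anonymous (2027). Parts (a) and (b) show that allowing hidden confounders multiplies the required load by $\Theta(\sqrt n)$.

### 4.4 Gold-Standard Performance under Noise

Now let $Z_q=Y_q\oplus t_s\oplus\xi_q$. The errors $\xi_q$ are independent and satisfy $\Pr(\xi_q=1)\le\eta$ for a fixed $\eta\in(0,1/2)$. Their rates may otherwise depend arbitrarily on the source, the query and the truth. Put
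$$\rho=-\log\big(2\sqrt{\eta(1-\eta)}\big).$$
Let $(\hat Y,\hat t)\in\mathcal F_{\rm Amb}\times\{0,1\}^c$ be any world whose noiseless reports are closest to $Z$ in Hamming distance.

**Theorem 4 (Noisy threshold).** *Fix $\varepsilon\in(0,1)$.*

*(a) If $(1+\varepsilon)n/\rho\le k\le n^3$, then w.h.p. the assignment has the following property. Uniformly over $Y\in\mathcal F_{\rm Amb}$, $t$ and the error rates, with probability $1-o(1)$ there is a bit $\beta$ such that $\hat t_s=t_s\oplus\beta$ for every source, and $\hat Y_q=Y_q\oplus\beta$ for all but at most $2\sqrt n$ queries of every source.*

*(b) If $k\le(1-\varepsilon)n/\rho$, all error rates equal $\eta$, and $t$ is uniform, then every estimator recovers all relative polarities with probability $o(1)$, even if it is given $Y$.*

*Proof sketch.* A counting argument confines the decoder's mistakes to a thin set. By Thm. 1(b), no thin set contains more than $2\sqrt n$ queries of one source. Each source is thus compared with an almost correct reference. App. E gives the proof.

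*Remark 2 (Gaussian structure is not enough).* Part (a) fails for $\mathcal F_{\rm G}$ at every load up to $(1-\varepsilon)n^2$. By Thm. 3(c), two differently aligned worlds then have the same report distribution under symmetric errors.

## 5 CONCLUSION

Under random assignment, structure replaces all replication at load $5$ for DAGs, about $\sqrt{2n}$ with latent variables, and about $n^2$ for Gaussians. Under noise, causal structure is asymptotically as useful for alignment as a complete reference. These results are asymptotic and information-theoretic, and they concern audits that cover all elementary queries. Efficient decoding, partial coverage and the exact discrete threshold remain open.

# APPENDIX

## A NOTATION AND PROOF ROADMAP

Throughout, $n$ is sufficiently large. The set $\operatorname{An}(U)$ consists of $U$ and its ancestors, including latent ones. We use four standard facts.

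**(F1)** Every DAG has a faithful regular-Gaussian realization (Spirtes et al., 2000). Hence $\mathcal F_{\rm DAG}\subseteq\mathcal F_{\rm Amb}\subseteq\mathcal F_{\rm G}$. All three families contain $\varnothing$, the profile of a complete DAG.

**(F2)** If a Gaussian profile contains one of $(ab|L),(ab|Lw)$ and one of $(aw|L),(aw|Lb)$, then it contains all four. Of the six elementary statements on three variables conditioned on a further set $L$, it contains $0$, $1$, $4$ or $6$ (Lněnička & Matúš, 2007; Boege & Kahle, 2020).

**(F3)** A set $S$ d-separates $i$ and $j$ if and only if it separates them in the moral graph of $\operatorname{An}(Sij)$ (Lauritzen et al., 1990). Separation in the moral graph of a larger ancestral set is therefore sufficient. A vertex with no child in the ancestral set has a clique as its moral neighborhood, so it is never interior to an induced path.

**(F4)** A list of $m$ real polynomials of degree at most $\delta$ in $p$ variables has at most $\binom{m\delta+p}{p}$ zero patterns (Rónyai et al., 2001). Gaussian CI statements are vanishing minors of the correlation matrix, so
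$$\log|\mathcal F_{\rm G}|\le n^3/2+O(n^2\log n).\tag{2}$$

Apps. B and C are independent. App. D uses both, and App. E uses App. B and the counting bound in App. D.1.

## B PROOF OF CAUSAL RIGIDITY

### B.1 Propagation of disagreements

**Lemma 1 (Propagation).** *Let $I,J,K\subseteq V$ be disjoint and let $Y\in\mathcal F_{\rm G}$. For $T\subseteq I\cup J$, put*
$$\Gamma(T)=\{(ab\,|\,(K\cup T)\setminus ab):a\in I,\ b\in J\}.$$
*If $\Gamma(T)\subseteq Y$ for one $T$, then this holds for every $T$.*

*Proof.* It suffices to toggle one vertex $w$ in $T$, say $w\in J$. The statements with $b=w$ do not change. For $b\neq w$, apply (F2) with $L=(K\cup T)\setminus abw$ to the members of $\Gamma(T)$ with endpoints $ab$ and $aw$. □

Let $\Delta^*(\mathcal F)$ consist of the members of $\Delta(\mathcal F)$ and their complements in $Q$. The next lemma extends the trivariate antipode lemma of Anonymous (2027).

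**Lemma 2 (Small complements).** *Let $\mathcal F$ be a family in (F1). Every $D\in\Delta^*(\mathcal F)$ with $|D|<2^n/(4n)$ lies in $\Delta(\mathcal F)$.*

*Proof.* Let $D$ be the set on which $Y,Y'\in\mathcal F$ agree. If one profile is $Q$, then $D$ is the other, and $D=D\oplus\varnothing\in\Delta(\mathcal F)$. Suppose neither is $Q$.

For $T\subseteq V$, a *cube at $T$* is the set of six statements on a triple $xyz$ conditioned on $T\setminus xyz$. Suppose no cube at $T$ meets $D$. By the counts in (F2), each such cube lies entirely in one profile and avoids the other. Cubes whose triples share $xy$ share the statement $(xy|T\setminus xy)$. Hence one profile contains all cubes at $T$. Lem. 1 with $I=\{x\}$, $J=V\setminus x$ and $K=\varnothing$, for each $x$, shows that this profile is $Q$, a contradiction.

Thus for every $T$, some cube at $T$ meets $D$. A statement lies in a cube at $T$ for at most $4(n-1)$ sets $T$. This gives $|D|\ge2^n/(4n)$. □

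### B.2 DAGs on the queried variables

**Lemma 3 (Paths to prefixes).** *Let $Y$ be the profile of a topologically ordered DAG on $V$, let $Y'\in\mathcal F_{\rm G}$, and put $E=Y\setminus Y'$. From each statement of $E$ there is a sequence in $E$ whose consecutive supports differ in at most one vertex and whose last support is a prefix of the order.*

*Proof.* Let $(ij|S)\in E$ have support $U$, and let $M$ be the moral graph of $\operatorname{An}(U)$. We proceed in three phases.

*Phase 1.* Suppose there is $w\in\operatorname{An}(U)\setminus U$. The component of $w$ in $M-S$ misses an endpoint, say $i$. Then $(iw|S)\in Y$. By (F2), both $(ij|Sw)$ and $(iw|Sj)$ lie in $Y$. They cannot both lie in $Y'$, since that would force $(ij|S)\in Y'$. Move to one that lies in $E$. Repeat until the support is ancestral.

*Phase 2.* Suppose $U$ is ancestral and its last vertex $w$ lies in $S$. Put $L=S\setminus w$. Since $w$ has no child in $U$, (F3) shows that $L$ separates $i$ from $j$ in $M$. It also separates $w$ from an endpoint, say $i$. By (F2), both $(ij|L)$ and $(iw|Lj)$ lie in $Y$, and at least one lies in $E$. The first has a smaller ancestral support. The second has support $U$ and endpoint $w$. Repeat until the last vertex of the support is an endpoint.

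*Phase 3.* Suppose $U$ is ancestral, has last vertex $j$, and is not a prefix. Let $w$ be the first vertex outside $U$. Then $w$ precedes $j$, and $Uw$ is ancestral. All parents of $j$ lie in $S$, because $i$ and $j$ are nonadjacent. The local Markov property gives $(wj|S)\in Y$. By (F2), one of $(ij|Sw)$ and $(wj|Si)$ lies in $E$. Repeat until the support is a prefix. □

*Proof of Thm. 1(a).* Let $|Y\setminus Y'|=a$. The prefix supports occurring in $Y\setminus Y'$ form a chain of at most $a$ sets, which can be specified in at most $(a+1)^n$ ways. By Lem. 3, we can list the statements so that each support either belongs to this chain or differs from an earlier support in at most one vertex. Each statement then has $n^{O(1)}$ choices. Encode $Y'\setminus Y$ in the same way and sum over $a$, using $(a+1)(d-a+1)\le g(d)$. □

### B.3 Arbitrary latent variables

**Lemma 4 (Few ancestral generators).** *Let $Y$ be the profile of an ambient DAG, let $Y'\in\mathcal F_{\rm G}$, and let $(ij|S)\in Y\setminus Y'$ have support $U$. Put $\ell=\log|Y\setminus Y'|$. Then $|(\operatorname{An}(U)\cap V)\setminus U|\le\ell$, and $\operatorname{An}(U)=\operatorname{An}(H)$ for some $H\subseteq U$ with $|H|\le\ell+2$.*

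*Proof.* Put $W_1=(\operatorname{An}(U)\cap V)\setminus U$. Let $W_2$ consist of the vertices of $S$ with no child in $\operatorname{An}(U)$. Then $\operatorname{An}(U)=\operatorname{An}(W_2ij)$, so it suffices to show $|W_1|+|W_2|\le\ell$.

Let $M$ be the moral graph of $\operatorname{An}(U)$. By (F3), $K=S\setminus W_2$ separates $i$ from $j$ in $M$. Split $W_1W_2ij$ into the set $I$ of vertices in the component of $i$ in $M-K$ and the remaining set $J$. Again by (F3), every $\Gamma(T)$ of Lem. 1 lies in $Y$.

The set $\Gamma(W_2)$ contains $(ij|S)\notin Y'$. By Lem. 1 applied to $Y'$, every $\Gamma(T)$ therefore meets $Y\setminus Y'$. There are $2^{|W_1|+|W_2|+2}$ sets $T$, and a statement belongs to $\Gamma(T)$ for at most four of them. Hence $|Y\setminus Y'|\ge2^{|W_1|+|W_2|}$. □

**Lemma 5 (Counting ancestral sets).** *For $r\le5\sqrt n$, consider all tuples $(A_1,\dots,A_r)$ such that, in some ambient DAG, $A_a=\operatorname{An}(H_a)\cap V$ with $H_a\subseteq V$ and $|H_a|\le5\log n+2$ for every $a$. There are at most $2^{nr-r^2+O(r\log^2n)}$ such tuples.*

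*Proof.* Put $h=\lceil3\log n\rceil$. The bound is trivial for $r\le h$. Otherwise, encode the tuple by the sets $P_v=\{a:v\in A_a\}$ for $v\in V$. With $H=\bigcup_aH_a$, transitivity of ancestry gives
$$P_v=\bigcup\{P_z:z\in H,\ v\in\operatorname{An}(z)\}.\tag{3}$$
Call $v$ *light* if $|P_v|\le h$. The number of tuples with at least $r-h$ light vertices is at most
$$2^{nr}\big(n(r+1)^h2^{-r}\big)^{r-h}=2^{nr-r^2+O(r\log^2n)}.$$

For the remaining tuples, first choose $H$ and $(P_z)_{z\in H}$. By Eq. (3), every other $P_v$ either contains some $P_z$ of size greater than $h$, or is a union drawn from fewer than $r-h$ fixed sets. It has at most $(n+1)2^{r-h}\le2^r/n$ possible values. Since $|H|\le n/2$, these tuples number at most $2^{n+nr}n^{-n/2}\le2^{nr-r^2}$. □

*Proof of Thm. 1(b).* First let $d\le5\sqrt n$. A thin $d$-set has $r$ statements in $Y\setminus Y'$ and $d-r$ in $Y'\setminus Y$, where $|Y\oplus Y'|\le n^5$. By Lem. 4, each statement is specified by an ancestral set as in Lem. 5, at most $5\log n$ deleted vertices, and its endpoints. The last two items have $2^{O(\log^2n)}$ choices. Apply Lem. 5 to each part and use $r^2+(d-r)^2\ge d^2/2$.

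For larger $d$, split the set into parts of prescribed sizes between $2\sqrt n$ and $5\sqrt n$. Each part is thin, and multiplying their bounds gives the claim. □

## C PROOF OF GAUSSIAN INTERPOLATION

### C.1 Random regression tensors

For a group $A$, a vertex $i\in A$ and a set $T\subseteq A\setminus i$, define
$$u(i,T)=e_i-\frac{\mathbf 1_T}{|T|+1}\in\mathbb R^A .$$
This vector has positive coordinate sum, and its only positive entry is $1$. Hence distinct pairs $(i,T)$ give nonproportional vectors.

**Lemma 6 (Tensor spans).** *Let $A,B$ be distinct groups and let $r\le(1-\gamma)|A||B|$. For $a\in[r]$, fix $i_a\in A$ and $j_a\in B$. Put $u_a=u(i_a,T_a)$ and $v_a=u(j_a,T'_a)$, where all $T_a\subseteq A\setminus i_a$ and $T'_a\subseteq B\setminus j_a$ are independent and uniform. Each of the following holds with probability $1-2^{-\Omega(\sqrt n)}$.*

*(i) For a fixed nonzero $x\in\mathbb R^A$, the tensors $u_a\otimes v_a$ for $a\in[r]$ and $x\otimes e_y$ for $y\in B$ are jointly linearly independent.*

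*(ii) The span of the $u_a\otimes v_a$ contains no other tensor of the form $u(i,T)\otimes u(j,T')$.*

*Proof.* Suppose $u_a$ is orthogonal to a fixed $m$-dimensional space. Given $|T_a|$, this condition determines $m$ coordinates of $\mathbf 1_{T_a}$ from the others. Its probability is therefore at most
$$2|A|\,2^{-m}.\tag{4}$$
The analogous bound holds for $v_a$.

Next fix a space $\mathcal X$ of $A\times B$ matrices with dimension at least $\gamma|A||B|/3$. We claim that
$$\Pr\big(u_a^\top Xv_a=0\text{ for all }X\in\mathcal X\big)\le2^{-\Omega(\sqrt n)}.\tag{5}$$
Order the columns. Let $L_y$ be the space of $y$th columns of those $X\in\mathcal X$ whose earlier columns vanish. Since $\sum_y\dim L_y=\dim\mathcal X$, at least $\gamma|B|/6$ of these spaces have dimension at least $\gamma|A|/6$. By Eq. (4), $u_a$ is orthogonal to none of them, except with probability $2^{-\Omega(\sqrt n)}$. The space $\{u_a^\top X:X\in\mathcal X\}$ then contains vectors with at least $\gamma|B|/6$ distinct leading positions. Applying Eq. (4) to the independent vector $v_a$ proves Eq. (5).

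For (i), apply Eq. (5) for each $a$, taking $\mathcal X$ to be the annihilator of all the other listed tensors. This shows that no $u_a\otimes v_a$ takes part in a linear dependence. The tensors $x\otimes e_y$ are themselves independent.

For (ii), fix $B'\subset B$ with $|B\setminus B'|=\lceil\gamma|B|/2\rceil$, and put $\kappa=\lceil6/\gamma\rceil$. Except with probability $2^{-\Omega(\sqrt n)}$, two properties hold:

- The tensors $u_a\otimes(v_a|_{B'})$ are linearly independent. Here we apply Eq. (5) to annihilators supported on $A\times B'$.
- Any at most $\kappa$ of the $u_a$ are linearly independent, and likewise for the $v_a$. Here we apply Eq. (4) to polynomially many subsets.

Assume both, and suppose $z=u(i,T)\otimes u(j,T')=\sum_a\lambda_au_a\otimes v_a$. If at most $\kappa$ coefficients are nonzero, their number equals the rank of $z$, which is one. Then $z$ is a listed tensor.

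Otherwise, $\lambda_a\ne0$ throughout some $\kappa$-set $R$. Fix $z$ and $R$, and condition on everything except $(T'_a)_{a\in R}$. The data $(|T'_a|,\,T'_a\cap B')_{a\in R}$ determine all restricted tensors, and hence all coefficients $\lambda_a$. Since $(\lambda_au_a)_{a\in R}$ are linearly independent, the equation for $z$ then determines $(v_a)_{a\in R}$. So each value of these data admits at most one bad outcome. The bad probability is at most
$$\big(|B|\,2^{|B'|}/2^{|B|-1}\big)^\kappa\le n^{O(1)}2^{-3|B|}.$$
There are at most $n^{O(1)}2^{|A|+|B|}$ choices of $(z,R)$, which proves (ii). □

### C.2 Realizing exactly the prescribed statements

*Proof of Thm. 2.* Let $D$ be the random list. W.h.p. Lem. 6(ii) holds for every pair of groups. W.h.p. Lem. 6(i) also holds for every pair of groups, both for one fixed $x$ and for every $x$ that is an endpoint vector of a statement belonging to a different pair of groups. Indeed, there are polynomially many such $x$, each independent of the tensors concerned. Assume these events.

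A statement $q=(ij|S)$ holds exactly when
$$f_q(\Sigma)=\Sigma_{ij}-\Sigma_{iS}\Sigma_S^{-1}\Sigma_{Sj}$$
vanishes. Let $\Sigma^0$ be block diagonal, with block $\mathrm{Id}+\mathbf 1\mathbf 1^\top$ on each group. Suppose $i\in A$ and $j\in B\ne A$. Put $u=u(i,S\cap A)$ and $v=u(j,S\cap B)$, padded with zeros. Then $(\Sigma^0u)_S=(\Sigma^0v)_S=0$ and $u^\top\Sigma^0v=0$. Subtracting linear functions of the conditioning variables does not change a conditional covariance. Hence, for small symmetric $X$,
$$f_q(\Sigma^0+X)=u^\top Xv-(Xu)_S^\top(\Sigma^0_S)^{-1}(Xv)_S+O(\|X\|^3).\tag{6}$$

The functions $f_q$ for $q\in D$ thus vanish at $\Sigma^0$. Their gradients are linearly independent by Lem. 6(i), since different pairs of groups use disjoint coordinates. In particular, the statements are distinct. By the implicit function theorem, their common zero set near $\Sigma^0$ is a connected real-analytic manifold $\mathcal M$ of positive-definite matrices.

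Let $q=(ij|S)\notin D$. We show that $f_q$ is not identically zero on $\mathcal M$.

*Order zero.* If $i,j$ lie in one group $A$, then $f_q(\Sigma^0)=1/(|S\cap A|+1)\ne0$.

*Order one.* Suppose $i\in A$, $j\in B\neq A$, and $u\otimes v$ is not the tensor of a statement in $D$. By Lem. 6(ii), the gradient of $f_q$ lies outside the span of the defining gradients. It is therefore nonzero on the tangent space of $\mathcal M$.

*Order two.* Otherwise, some $q'=(ij|S')\in D$ has $S'\cap(A\cup B)=S\cap(A\cup B)$. Choose $y\in S\oplus S'$. It lies in a third group $C$. By Lem. 6(i), some matrix $X_{AC}$ annihilates all tensors of $D$ between $A$ and $C$ and satisfies $u^\top X_{AC}=e_y^\top$. Choose $X_{BC}$ likewise, with $v^\top X_{BC}=e_y^\top$. Complete these blocks to a symmetric matrix $X$ with all other blocks zero.

Then $X$ is tangent to $\mathcal M$, and $Xu=Xv=e_y$. Take a curve $\Sigma^0+\tau X+O(\tau^2)$ in $\mathcal M$. The linear terms of $f_q$ and $f_{q'}$ in Eq. (6) are identical, so along this curve
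$$f_q=f_q-f_{q'}=\pm\tau^2\big((\Sigma^0_{S''})^{-1}\big)_{yy}+O(\tau^3),$$
where $S''$ is whichever of $S,S'$ contains $y$. This diagonal entry is positive.

Finitely many nonzero analytic functions on a connected manifold are simultaneously nonzero at some point. That point has profile exactly $D$. □

*Proof of Cor. 1.* Take $\lfloor(1-\gamma)|A||B|\rfloor$ pairs between each two groups, giving $r=(1-\gamma-o(1))n^2/2$ pairs in total. Thm. 2 yields at least $(1-o(1))2^{(n-2)r}/r!$ profiles. Let $\gamma\to0$ and compare with Eq. (2). □

## D PROOF OF THE LOAD THRESHOLDS

### D.1 Sufficient loads

We use $\binom Nd\ge(N/d)^d$, together with $\sum_{m\le x}\binom cm\le(ey/x)^x$ for $c\le y$ and $0<x\le y$. A union of size $d$ has at most $d/k$ blocks, and $c\le N/k$. Hence
$$\#\{\text{sets of sources with total load }d\}\le(eN/d)^{d/k}.\tag{7}$$
For each such set of sources, the union of their blocks is a uniform $d$-subset of $Q$.

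Let $k\ge5$ and let $\mathcal F$ be a family in (F1). If $\mathsf A_{\mathcal F}>0$, then Eq. (1) gives a union of blocks in $\Delta^*(\mathcal F)$ whose size $d$ satisfies $k\le d\le N/2$. A fixed $d$-set is a union of blocks with probability at most
$$e^{d/k}(d/N)^{d(1-1/k)}\le0.71^d .$$
By Eq. (2), $|\Delta^*(\mathcal F)|=2^{O(n^3)}$, so the sizes $d>n^4$ contribute $o(1)$. Lem. 2 and $N\ge2^n$ now give
$$\Pr(\mathsf A_{\mathcal F}>0)\le o(1)+\sum_{d=k}^{n^4}|\Delta_d(\mathcal F)|\,2^{-nd+nd/k+O(d\log n)}.\tag{8}$$

*DAGs.* We have $g(5)=12$ and $g(d+1)/g(d)\le4/3<12^{1/5}$ for $d\ge5$. Thus $g(d)\le12^{d/5}$. By Thm. 1(a), the $d$th term of Eq. (8) is at most $\big((12/16)^{n/5}n^{O(1)}\big)^d$.

*Latent variables.* By Thm. 1(b), the logarithm of the $d$th term is at most
$$d\Big(\frac nk-\frac12\min(d,2\sqrt n)+O(\log^2n)\Big).$$
For $d\ge k\ge\sqrt{2n}+C_0\log^2n$ and large $C_0$, this is at most $-d\log^2n$.

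*Gaussians.* By Eq. (2), the logarithm of the $d$th term is at most $n^3+O(n^2\log n)-d(n-O(\log n))$. For $d\ge k\ge n^2+C_0n\log n$ and large $C_0$, this is at most $-n^2$.

In each case the sum tends to zero.

### D.2 Insufficient loads

Suppose $k$ independent uniform queries are distinct and form a member of $\Delta(\mathcal F)$ with probability $p$, where $pN/k\to\infty$. A uniform $k$-subset then lies in $\Delta(\mathcal F)$ with probability $p'\ge p$. Two given blocks of size $k$ both do so with probability at most
$$p'^2\binom Nk\Big/\binom{N-k}k=(1+o(1))p'^2 .$$
At least $c-k$ blocks have size $k$. By Chebyshev's inequality, w.h.p. one of them lies in $\Delta(\mathcal F)$, and then $\mathsf A_{\mathcal F}>0$. It remains to bound $p$ for each family.

*DAGs.* Let $(ij|S)$ and $(ab|S')$ satisfy $Sij\subseteq S'$. Order the vertices as
$$S,\quad i,\quad j,\quad S'\setminus Sij,\quad a,\quad b,\quad\text{the rest}.$$
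Take the complete DAG in this order and delete the edges $ij$ and $ab$. For each deleted pair, every earlier vertex is a common parent and every later vertex is a common child. So the earlier vertices form its unique separator. The profile therefore consists of exactly these two statements. Deleting one edge realizes any single statement in the same way.

For $k\le4$, split the queries into two parts of size at most two. Their endpoints are all distinct w.h.p. Given distinct endpoints, each part of size two is nested as above with probability $\frac1{16}(3/4)^{n-4}$, independently. Thus $p=\Omega((9/16)^n)$, and $pN/k\to\infty$.

*Latent variables.* Let $(i_aj_a|S_a)$, $a\in[r]$, have $2r$ distinct endpoints, with $j_b\notin S_a$ for all $a,b$. Draw $v\to j_a$ for each $v\in S_a$. Leave each pair $\{i_a,j_a\}$ unjoined, and give every remaining pair in $V$ its own latent common parent. The graph is acyclic, and only the pairs $\{i_a,j_a\}$ can be separated.

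A separator of $i_a,j_a$ must contain each $v\in S_a$, because of the path $i_a\leftarrow\text{latent}\to v\to j_a$. Every other $v\in V\setminus i_aj_a$ is a collider on an $i_a$–$j_a$ path whose other interior vertices are latent noncolliders. So a separator cannot contain it. Finally, $S_a$ does separate: after its deletion from the moral graph of $\operatorname{An}(S_ai_aj_a)$, the component of $j_a$ consists of $j_a$ and its latent parents. The profile is thus exactly the given list.

For $k\le\sqrt{2n}$, all $2k$ endpoints are distinct with probability at least $e^{-4}-o(1)$. Split the queries into parts of sizes $r_1=\lfloor k/2\rfloor$ and $r_2=\lceil k/2\rceil$. Given distinct endpoints, both parts meet the condition above with probability
$$2^{-r_1(r_1-1)-r_2(r_2-1)}\ge2^{-k^2/2}\ge2^{-n}.$$
Hence $pN/k=\Omega(n^{3/2})$.

*Gaussians.* Put $m=\lceil\sqrt n\rceil$. Partition $V$ in two ways: into residue classes modulo $m$, and into $m$ intervals of nearly equal length. A residue class and an interval share at most one vertex. Assign each query to a partition that separates its endpoints, using a fair coin if both do.

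Let $A,B$ be groups of one partition. At most $m$ pairs in $A\times B$ lie inside a group of the other. The number of queries assigned to this partition between $A$ and $B$ is therefore binomial, with mean at most
$$\frac{k(|A||B|+m)}{n(n-1)}\le(1-\varepsilon+o(1))|A||B|.$$
By Chernoff's bound, w.h.p. both lists satisfy the hypothesis of Thm. 2 with $\gamma=\varepsilon/2$. Their conditioning sets are still independent and uniform. So w.h.p. the two lists are disjoint Gaussian profiles, and $p\to1$.

*Discrete distributions.* Two independent queries $(ab|L)$ and $(a'b'|L')$ satisfy $L'\subseteq Lab$ with probability at most $(3/4)^{n-4}$. Since $1.15^2\cdot\frac34<1$, w.h.p. no two members of the sampled list $D$ do so. For each $q=(ij|S)\notin D$, consider two distributions:

- Uniform bits of even parity on $Sij$, with constants elsewhere. This violates $(ab|L)$ exactly when $ab\subseteq Sij\subseteq Lab$.
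- One fair bit copied to $V\setminus S$, with constants on $S$. This violates $(a'b'|L')$ exactly when $a',b'\notin S$ and $L'\subseteq S$.

Both violate $q$. If each also violated a member of $D$, then $L'\subseteq S\subseteq Lab$ would force these two members to coincide. The inclusions $L\subseteq S$ and $Sij\subseteq Lab$ would then make that member equal to $q$, a contradiction. So one of the two distributions satisfies all of $D$.

Take the independent product of these choices over all $q\notin D$, a standard device (see Studený, 2005). Conditional mutual information is additive over the factors, so the product has profile $D$. The same construction realizes $\varnothing$. Hence $p\to1$, which completes Thm. 3. □

## E PROOF OF THE NOISY THRESHOLD

### E.1 Two properties of the assignment

Under the hypothesis of Thm. 4(a), the following hold w.h.p.

**(G1)** *Every thin set meets every block in at most $2\sqrt n$ queries.*

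Put $m=\lceil2\sqrt n\rceil$. A fixed $m$-set lies inside some block with probability at most $c((k+1)/N)^m$. By Thm. 1(b), a union bound over thin $m$-sets gives failure probability at most $2^{n-2n+o(n)}$.

**(G2)** *For every $D\in\Delta^*(\mathcal F_{\rm Amb})$ and every union of blocks $W$ of size $b\in[n^4,N/2]$, we have $|D\oplus W|>\alpha b$. Here $\alpha=1-\varepsilon/4$ if $b\le N/n$, and $\alpha=1/8$ otherwise.*

Fix $D$ and $b$, and put $x=N/b$. At most $(ex/\alpha)^{\alpha b}$ sets lie within distance $\alpha b$ of $D$. By Eq. (7), the failure probability is at most
$$\big[(ex/\alpha)^{\alpha}\,x^{-1}\,(ex)^{1/k}\big]^b\le0.9^b .$$
Indeed, the bracket is $o(1)$ when $x\ge n$ and $\alpha=1-\varepsilon/4$. It is below $0.82$ when $x\ge2$, $\alpha=1/8$ and $k\ge100$. Now sum over $b\ge n^4$ and the $2^{O(n^3)}$ sets $D$.

### E.2 Recovery

Fix an assignment satisfying (G1) and (G2), any true world, and any admissible error rates. For a fixed set of $m$ reports, Chernoff's bound gives
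$$\Pr(\text{at least }m/2-x\text{ errors})\le2^{-\rho m}\big((1-\eta)/\eta\big)^x.\tag{9}$$

For a candidate world $(Y',t')$, choose $\beta$ so that $W=\bigcup\{B_s:t'_s\neq t_s\oplus\beta\}$ has size $b\le N/2$. Put $D=\{q:Y'_q\ne Y_q\oplus\beta\}\in\Delta^*(\mathcal F_{\rm Amb})$. The noiseless reports of the candidate and the truth differ exactly on $D\oplus W$. The candidate can fit at least as well as the truth only if at least half of these reports contain errors. By Eq. (9), this has probability at most $2^{-\rho|D\oplus W|}$. We take a union bound over the pairs $(D,W)$ in three ranges.

- Let $n^4\le b\le N/n$. Since $\log(eN/b)\le n$, Eq. (7) and (G2) bound the contribution of size $b$ by $2^{O(n^3)+b(n/k-(1-\varepsilon/4)\rho)}=2^{-\Omega(b)}$.
- Let $b>N/n$. The corresponding bound is $2^{O(n^3)+b(\log(en)/k-\rho/8)}=2^{-\Omega(b)}$.
- Let $b<n^4$ and $|D|>n^5$. There are $2^{O(n^4)}$ such pairs, and each contributes at most $2^{-\rho(n^5-n^4)}$.

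So with probability $1-o(1)$, every minimizer has $|D|\le n^5$. By Lem. 2 this $D$ is thin, and by (G1) it meets each block in at most $2\sqrt n$ queries.

Suppose such a minimizer has $B_s\subseteq W$. Its noiseless reports differ from the true ones throughout $B_s\setminus D$. It disagrees with $Z$ on at most half of $B_s$, since otherwise reversing $\hat t_s$ would improve the fit. Hence $B_s$ contains at least $|B_s|/2-2\sqrt n$ errors. By Eq. (9), the probability that any block does so is at most
$$c\,2^{-\rho k+O(\sqrt n)}\le2^{-\varepsilon n+O(\sqrt n)} .$$
Thus $W=\varnothing$ with probability $1-o(1)$. None of these bounds depends on the true world or on the individual error rates, which proves (a).

### E.3 Gold-standard lower bound

Given $Y$, the polarities pose $c$ independent binary testing problems, and majority vote is optimal in each. By Stirling's formula, each vote errs with probability at least $2^{-\rho k-O(\log n)}$. Since $k=O(n)$, we have $c\ge2^n$. So any estimator recovers $t$ with probability at most
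$$\exp\big(-2^{\varepsilon n-O(\log n)}\big)=o(1).$$
An estimator of all relative polarities, combined with a fair guess of $t_1$, recovers $t$ with half its success probability. This proves (b). □
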